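# THE MINIMAX REGRET OF DISTRIBUTED VOTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ agents, each holding private preferences in $[0,1]$ for $K$ candidates, elects one candidate by plurality. Each agent casts at most $m$ votes. For $m=1$, Auer and Cesa-Bianchi placed the minimax regret between $\Omega(\sqrt{NK})$ and $O(\sqrt{NK\ln K})$. They conjectured that the upper bound is the right one, and asked for lower bounds when $m>1$. We settle both problems by showing that the minimax regret has order $\min\{N,\sqrt{(NK/m)\ln K}\}$ for every $m$. We also find its exact asymptotics. If $m/K\to0$ and $Nm/(K\ln K)\to\infty$, it equals $(1+o(1))\sqrt{NK/(2m)}\,\big(\sqrt{\ln K}+\sqrt{\ln(K/m)}\big)$, and shared randomness removes precisely the second summand. Both values are attained by simple block voting schemes.

**Mathematics Subject Classification.** 68W15, 91B12.

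## INTRODUCTION

We study the election problem of Auer and Cesa-Bianchi [1]. Agent $i$ has preference $x_{i,j}\in[0,1]$ for candidate $j$ and must fill in a ballot without seeing the preferences of the others. A ballot names at most $m$ of the $K$ candidates, and the candidate named most often wins. The total preference for $j$ is $G_j=x_{1,j}+\dots+x_{N,j}$. The regret of a voting strategy is the worst-case expected difference between $G_{\rm best}=\max_jG_j$ and the total preference of the winner.

In the linear voting scheme LVS($\lambda$) of [1], agent $i$ votes for $j$ with probability $\lambda x_{i,j}$. Its regret is at most $4\sqrt{(G_{\rm best}/\lambda)\ln K}$, which gives $4\sqrt{NK\ln K}$ with a single vote per agent. The same paper proves that every single-vote strategy has regret at least $\sqrt{NK}/2500$ when $K\ge768$ and $N\ge K^3/64$. It conjectures that the missing factor $\sqrt{\ln K}$ is necessary, and leaves open the case of several votes.

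We answer both questions and go on to determine the leading constant. Let $R_{\rm ind}$ be the least regret achievable with independent randomization, as in [1], and let $R_{\rm co}$ be the least regret when the agents may coordinate through a shared random seed. Theorem 3.3 shows that both have order $\min\{N,\sqrt{(NK/m)\ln K}\}$, for all $K\geq 2$, all $m$, and all $N$ above an absolute constant. Our main result, Theorem 3.5, states that if $m/K\to0$ and $Nm/(K\ln K)\to\infty$, then

$$R_{\rm ind}\sim\sqrt{\frac{NK}{2m}}\Big(\sqrt{\ln K}+\sqrt{\ln\frac Km}\Big),\qquad R_{\rm co}\sim\sqrt{\frac{NK}{2m}\ln K}.$$

By Theorem 3.3, the condition on $N$ covers the whole range in which regret $o(N)$ is possible. For a single vote we get $R_{\rm ind}\sim\sqrt{2NK\ln K}$. This value is attained by LVS($1/K$), and a shared seed saves exactly a factor of two.

Related work has mostly measured performance in other ways. Caragiannis and Procaccia [3] study randomized ballots for plurality, approval and veto voting, with normalized utilities and a multiplicative loss. Mandal *et al.* [7] relate that loss to the number of bits sent. Closer to our lower bounds is the hide-and-seek problem of Shamir [9], in which a coordinate with bias $\varepsilon$ must be found from $k$ bits per sample, and $\Omega(K/(k\varepsilon^2))$ samples are needed. We use his kind of planted instance, and his observation that a short message says little about a typical coordinate. Message length alone does not explain our bounds, however. With a shared seed, the coordinated scheme of Section 2 with $m=\lfloor\log_2K\rfloor$ needs only $K$ distinct messages and has regret $O(\sqrt{NK})$. The extra logarithm is due to the plurality rule.

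We exploit that rule by comparing one candidate with a random *panel* of $K^{1-o(1)}$ others. The panel is large enough to be hard to beat, yet its votes reveal almost nothing about the preferences for that candidate. Conditioning on a random set of coordinates is familiar from correlation rounding [8]. We also use Wolfowitz's strong converse argument [11] and the truncated second moment method, as in Ingster [6]. The sum of two square roots in $R_{\rm ind}$ has the same origin as in Derrida's two-level random energy model [4].

## 1. NOTATION

Let $K\ge2$ and $1\le m\le K$. An *$m$-vote strategy* $\mathbf A$ consists of a random seed $\omega$, independent of the preferences, and one algorithm for each agent. From $(x_{i,1},\dots,x_{i,K})$, the seed, and private random bits, agent $i$ computes $V_{i,1},\dots,V_{i,K}\in\{0,1\}$ with $\sum_jV_{i,j}\le m$. The strategy is *independent* if the ballots do not depend on $\omega$.

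Candidates are ranked by $V_j=\sum_iV_{i,j}$, and $W$ is the top candidate. Ties are broken by an ordering of the candidates that may depend on $\omega$. Our lower bounds thus cover fixed and random orderings, and hence also adversarial tie-breaking. The upper bounds hold however ties are broken.

Let ${\rm Reg}(\mathbf A)$ be the supremum of $G_{\rm best}-\mathbb E[G_W]$ over all preferences. Its infimum over independent $m$-vote strategies is $R_{\rm ind}(N,K,m)$, and its infimum over all $m$-vote strategies is $R_{\rm co}(N,K,m)$. Throughout,

$$\lambda=m/K,\qquad \mu=\lambda N,\qquad L=\ln K .$$

## 2. ANALYSIS OF THE BLOCK VOTING SCHEMES

Split the candidates into $B=\lceil K/m\rceil$ fixed blocks of size at most $m$. An agent $i$ assigned to a block votes for each of its members $j$ with probability $x_{i,j}$, and for no one else.

In the *block voting scheme* BVS, each agent picks a block uniformly and independently. For $m=1$ this is LVS($1/K$). In the *coordinated* scheme CBVS, the seed selects uniformly $B$ disjoint groups of $\lfloor N/B\rfloor$ agents, one for each block, and the remaining agents abstain. Balanced assignments of this kind are used in the permutation compressors of Szlendak *et al.* [10].

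We need two standard maximal inequalities (see [2], Chapter 2).

**Lemma 2.1.** *Let $Z_1,\dots,Z_n$ be random variables.*

*(a) If $\mathbb E[e^{tZ_k}]\le e^{vt^2/2}$ for all $k$ and $t>0$, then $\mathbb E[\max_kZ_k]\le\sqrt{2v\ln n}$.*

*(b) If each $Z_k$ has variance at most $v$ and is a sum of independent centered variables with values in $[-1,1]$, then $\mathbb E[\max_kZ_k]\le\sqrt{2v\ln n}+(\ln n)/3$.*

**Theorem 2.2.** *For all $N$, $K$ and $m$,*

$${\rm Reg}({\rm BVS})\le\sqrt{NB/2}\,\big(\sqrt{\ln K}+\sqrt{\ln B}\big)+\tfrac23B\ln K .$$

*If $N\ge B$, then ${\rm Reg}({\rm CBVS})\le N\sqrt{\ln K/(2\lfloor N/B\rfloor)}$.*

*Proof.* In both schemes $\mathbb E[V_j]=pG_j$, where $p$ does not depend on $j$. Pointwise, $\max_j V_j=V_W\le pG_W+\max_j(V_j-\mathbb E[V_j])$. Taking expectations gives

$$G_{\rm best}-\mathbb E[G_W]\le p^{-1}\,\mathbb E\big[\max_j(V_j-\mathbb E[V_j])\big].\tag{1}$$

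For BVS we have $p=1/B$. Let $\chi_{i,j}$ indicate that agent $i$ picks the block of $j$, and write

$$V_j=\sum_i\big(V_{i,j}-\chi_{i,j}/2\big)+\sum_i\chi_{i,j}/2 .$$

Every summand lies in $[-\frac12,\frac12]$ and has second moment $1/(4B)$. The second sum depends on $j$ only through its block. After centering, apply Lemma 2.1(b) with $v=N/(4B)$, taking $n=K$ for the first sum and $n=B$ for the second. Then (1) gives the first bound.

For CBVS let $n=\lfloor N/B\rfloor$, so that $p=n/N$. The expectation $\mathbb E[e^{tV_j}]$ is the average of $\prod_{i\in I}(1+x_{i,j}(e^t-1))$ over all sets $I$ of $n$ agents. By Maclaurin's inequality and Hoeffding's lemma,

$$\mathbb E[e^{tV_j}]\le\big(1+(e^t-1)G_j/N\big)^n\le\exp\big(t\,\mathbb E[V_j]+nt^2/8\big).$$

Lemma 2.1(a) and (1) give the second bound. $\square$

## 3. OPTIMALITY OF THE BLOCK VOTING SCHEMES

Both lower bounds use random preferences, drawn independently of $\omega$. If $\mathbb E[G_j]\ge\mathbb E[G_\ell]+\Delta$ for all $\ell\ne j$, then

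$${\rm Reg}(\mathbf A)\ge\mathbb E[G_j-G_W]\ge\Delta\,\mathbb P\{W\ne j\}-\mathbb E\big[\max_\ell(G_\ell-\mathbb E[G_\ell])\big].\tag{2}$$

When the agents' preference vectors are independent, the last expectation is at most $\sqrt{NL/2}$, by Hoeffding's lemma and Lemma 2.1(a).

We bound winning probabilities by a standard change of measure.

**Lemma 3.1.** *Under $P$, let $z_1,\dots,z_N$ be independent and centered, with $|z_i|\le\kappa\le1/2$ and $\sum_i\mathbb E[z_i^2]\le v$. Let $Q$ have density $\Lambda=\prod_i(1+z_i)$ with respect to $P$. Then, for every $t>0$ and every event $\mathcal E$,*

$$Q\{\ln\Lambda>(\tfrac12+\kappa)v+t\}\le v/t^2,\qquad |Q(\mathcal E)-P(\mathcal E)|\le\sqrt{e^v-1}.$$

*Proof.* For $|z|\le\kappa$ we have $(1+z)\ln(1+z)\le z+(\frac12+\kappa)z^2$ and $(1+z)\ln^2(1+z)\le z^2$. The $z_i$ remain independent under $Q$. Hence, under $Q$, the variable $\ln\Lambda$ has mean at most $(\frac12+\kappa)v$ and variance at most $v$, and Chebyshev's inequality gives the first claim. The second follows from $\mathbb E_P[(\Lambda-1)^2]\le e^v-1$. $\square$

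For fixed $\gamma>0$ and $K\to\infty$, the choice $t=\gamma L/2$ shows that

$$P(\mathcal E)\le L^5/K\ \text{ and }\ (\tfrac12+\kappa)v\le(1-\gamma)L\quad\Longrightarrow\quad Q(\mathcal E)\le L^5K^{-\gamma/2}+\frac8{\gamma^2L}=o(1).\tag{3}$$

Next we define panels, for large $K$. Fix a strategy and a value of $\omega$. Let $P$ be the law of the election when all $x_{i,j}$ are independent with a common distribution $\nu$. Unless stated otherwise, moments are taken under $P$. Put

$$q_{i,j}=\mathbb E[V_{i,j}],\qquad\mu_j=\sum_iq_{i,j}.$$

The average of the $\mu_j$ is at most $\mu$.

A *panel* is a set $S$ of $r=\lfloor K/L^4\rfloor$ candidates. Write $Y_i=(V_{i,\ell})_{\ell\in S}$. For $j\notin S$, let $\mathcal E_j$ be the event that $j$ is ranked above every member of $S$. It contains $\{W=j\}$ and is determined by $(Y_i,V_{i,j})_{i\le N}$. Let $d_{i,j}$ be the total variation distance between $\nu$ and the conditional law of $x_{i,j}$ given $Y_i$. Call the pair $(S,j)$ *good* if

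$$P(\mathcal E_j)\le L^5/K\qquad\text{and}\qquad\sum_i\mathbb E[d_{i,j}^2]\le\mu/L^2 .$$

**Lemma 3.2.** *If $S$ is a uniformly random panel and $j$ is uniform outside $S$, then $(S,j)$ is good with probability $1-O(1/L)$, where the implied constant is absolute.*

*Proof.* Given $S\cup\{j\}$, the candidate $j$ is uniform in this set, and exactly one member is ranked above the rest. So the average of $P(\mathcal E_j)$ is $1/(r+1)\le L^4/K$.

Let $\phi(q)=q\ln(e/q)$. This function is increasing and concave on $[0,1]$, and it bounds the binary entropy. By Pinsker's inequality and the independence of $x_{i,1},\dots,x_{i,K}$,

$$\sum_{j\notin S}\mathbb E[d_{i,j}^2]\le\sum_{j\notin S}I(x_{i,j};Y_i)\le H(Y_i)\le\sum_{\ell\in S}\phi(q_{i,\ell}),$$

where $I$ is mutual information and $H$ is entropy. The average of the right side over $S$ is at most $r\phi(\lambda)\le r\lambda(1+L)$. Thus the average of $\sum_i\mathbb E[d_{i,j}^2]$ over $(S,j)$ is at most $r\mu(1+L)/(K-r)=O(\mu/L^3)$. Two applications of Markov's inequality finish the proof. $\square$

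We split the variance of $V_j$ into the part explained by the panel and the remainder. Set

$$h_{i,j}=\mathbb E[V_{i,j}\mid Y_i],\qquad\sigma_j^2=\sum_i{\rm Var}[h_{i,j}],\qquad\tau_j^2=\sum_i\mathbb E[h_{i,j}(1-h_{i,j})].$$

Then

$$\sigma_j^2+\tau_j^2=\sum_iq_{i,j}(1-q_{i,j})\le\mu_j.\tag{4}$$

Let $\pi_{i,j}=\mathbb E[x_{i,j}\mid Y_i]$ and $\hat x_{i,j}=\mathbb E[x_{i,j}\mid Y_i,V_{i,j}]$. We have $|\pi_{i,j}-\mathbb E[x_{i,j}]|\le d_{i,j}$. Since $V_{i,j}$ is binary, $\hat x_{i,j}=\pi_{i,j}+g_{i,j}(Y_i)(V_{i,j}-h_{i,j})$ for a function with $|g_{i,j}|\le1$. The last summand is orthogonal to all functions of $Y_i$. Hence every good pair satisfies

$$\sum_i{\rm Var}[\pi_{i,j}]\le\mu/L^2,\qquad\sum_i{\rm Var}[\hat x_{i,j}]\le\tau_j^2+\mu/L^2.\tag{5}$$

The same decomposition gives ${\rm Cov}[V_{i,j},x_{i,j}]\le\mathbb E[h_{i,j}(1-h_{i,j})]+{\rm Cov}[h_{i,j},\pi_{i,j}]$. By the Cauchy–Schwarz inequality, for a good pair and any set $\mathcal N$ of agents,

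$$\sum_{i\in\mathcal N}{\rm Cov}[V_{i,j},x_{i,j}]\le\tau_j^2+\sigma_j\sqrt\mu/L.\tag{6}$$

### 3.1. A LOWER BOUND FOR ANY NUMBER OF VOTES

**Theorem 3.3.** *There are absolute constants $c>0$ and $N_0$ such that, for all $N\ge N_0$, $K\ge2$ and $1\le m\le K$,*

$$c\,\Psi\le R_{\rm co}(N,K,m)\le R_{\rm ind}(N,K,m)\le4\Psi,\qquad\text{where }\Psi=\min\Big\{N,\sqrt{(NK/m)\ln K}\Big\}.$$

*Proof.* The upper bound is trivial if $\Psi=N$. Otherwise $L/\lambda\le\Psi$, and it follows from Theorem 2.2 and $B\le2/\lambda$.

For the lower bound, we first show that rounding real preferences to votes costs order $\min\{N,\sqrt{NL}\}$ even when $m=K$. This will absorb the last term of (2) when we bring in the limit on votes.

Let $\nu$ be uniform on $[0,1]$. For $0<\varepsilon\le1/50$, obtain $P_j$ from $P$ by giving $x_{1,j},\dots,x_{N,j}$ the density $1+\varepsilon(x-\frac12)$. Then (2) holds with $\Delta=\varepsilon N/12$. A uniform $x$ satisfies $\mathbb E[e^{t(x-1/2)}]\le e^{t^2/24}$. Apply Lemma 2.1(a) to the $K-1$ unchanged centered totals and the constant $0$, and bound the deviation of $G_j$ through its variance. This shows that the last expectation in (2) is at most

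$$\min\big\{N,\sqrt{NL/6}+\sqrt N\big\}.\tag{7}$$

Given $\omega$, the law of $(Y_i,V_{i,j})_{i\le N}$ under $P_j$ has density $\prod_i(1+\varepsilon(\hat x_{i,j}-\frac12))$ with respect to its law under $P$. By (3) with $\kappa=0.01$, for every good pair and $K\to\infty$,

$$\varepsilon^2\sum_i{\rm Var}[\hat x_{i,j}]\le1.9L\quad\Longrightarrow\quad P_j\{W=j\}=o(1).\tag{8}$$

Below, $K_0$ is a sufficiently large absolute constant. We use the elementary fact that a uniform point of $[0,1]$ has mean squared distance at least $1/(12k^2)$ from any set of $k$ points.

*Step 1: $m=K\ge K_0$ and $N\ge CL$, where $C=75000$.* Given $Y_i$, the variable $\hat x_{i,j}$ takes at most two values. The squared distance to the nearer one lies in $[0,1]$ and has $\nu$-mean at least $1/48$. Therefore $\mathbb E[(x_{i,j}-\hat x_{i,j})^2\mid Y_i]\ge1/48-d_{i,j}$. For a good pair,

$$\sum_i{\rm Var}[\hat x_{i,j}]\le\sum_i\Big(\frac1{12}-\frac1{48}+\mathbb E[d_{i,j}]\Big)\le\frac N{16}+\frac NL .$$

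So (8) applies with $\varepsilon=\sqrt{30L/N}\le1/50$. Averaging over $\omega$ and $(S,j)$, we find a candidate $j$ whose overall probability of winning under $P_j$ is $o(1)$. Since $\sqrt{30}/12-1/\sqrt6>0.048$, inequalities (2) and (7) give $R_{\rm co}(N,K,K)\ge0.04\sqrt{NL}$.

*Step 2: $m=K=2$.* Take the $x_{i,1}$ independent and uniform, and $x_{i,2}=1/2$. Fix $\omega$. Let $Z=G_1-G_2$, and let $\hat Z$ be its conditional expectation given the ballots. The expected regret is

$$\mathbb E[Z_+]-\mathbb E[Z\,\mathbf 1\{W=1\}]\ge\mathbb E[Z_+]-\mathbb E[\hat Z_+].$$

Both $Z$ and $\hat Z$ are sums of independent centered variables in $[-1,1]$. We have ${\rm Var}[Z]=N/12$. As there are four possible ballots, ${\rm Var}[\hat Z]\le N/12-N/192$.

The mean central limit theorem [5] states that, for independent centered $X_i$ with total variance $s^2$, the distribution function of $\sum_iX_i/s$ is within $L^1$ distance $s^{-3}\sum_i\mathbb E|X_i|^3$ of the standard normal one. So each of $\mathbb E[Z_+]$ and $\mathbb E[\hat Z_+]$ is within $1$ of the corresponding standard deviation divided by $\sqrt{2\pi}$. Hence $R_{\rm co}(N,2,2)=\Omega(\sqrt N)$ for $N\ge N_0$.

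*Step 3: removing candidates.* For $2\le K'\le K$ we have $R_{\rm co}(N,K,m)\ge R_{\rm co}(N,K',K')$. Indeed, give preference zero to all but $K'$ candidates. Electing the highest ranked of these $K'$ is then never worse than electing $W$.

If $K<K_0$, use Step 2. If $K\ge K_0$, use Step 1 with $K'=\min\{K,\lfloor e^{N/C}\rfloor\}$, which is at least $K_0$ when $N_0$ is large. We obtain, for an absolute $c_1>0$,

$$R_{\rm co}(N,K,m)\ge c_1\min\{N,\sqrt{NL}\}.\tag{9}$$

This proves the theorem for $K<K_0$.

*Step 4: the limit on votes.* Let $K\ge K_0$ and $\varepsilon=\min\{1/50,\sqrt{L/(2\mu)}\}$. For each $\omega$, at least half of the candidates have $\mu_j\le2\mu$. By (4) and (5), every good pair with such a $j$ satisfies the hypothesis of (8). Averaging again, some $j$ loses under $P_j$ with overall probability at least $1/2-o(1)$. By (2) and (7),

$$R_{\rm co}(N,K,m)\ge\varepsilon N/30-\min\{N,\sqrt{NL}\}.$$

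Together with (9), this gives $(1+1/c_1)R_{\rm co}(N,K,m)\ge\varepsilon N/30\ge\Psi/1500$. $\square$

**Remark 3.4.** The lower bound uses the vote limit only through $\sum_jq_{i,j}\le\lambda K$. It therefore covers strategies that cast at most $\lambda K\ge1$ votes per agent in expectation, given the seed and the preferences. The proof is also unchanged if the counts $V_j$ are shifted by amounts depending on $\omega$. So, for an integer $N_0\le G\le N$, we may give zero preferences to all but $G$ agents and include the ballots of the others in $\omega$. The worst-case regret over instances with $G_{\rm best}\le G$ is then at least $c\min\{G,\sqrt{(G/\lambda)\ln K}\}$. Thus the bound of [1] for LVS($\lambda$), whenever it is nontrivial, has optimal order for every $\lambda\in[1/K,1]$.

### 3.2. A LOWER BOUND WITH THE EXACT CONSTANT

**Theorem 3.5.** *Along any sequence of triples $(N,K,m)$ with $m/K\to0$ and $Nm/(K\ln K)\to\infty$,*

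$$R_{\rm ind}(N,K,m)=(1+o(1))\sqrt{\frac{NK}{2m}}\Big(\sqrt{\ln K}+\sqrt{\ln\frac Km}\Big),$$

$$R_{\rm co}(N,K,m)=(1+o(1))\sqrt{\frac{NK}{2m}\ln K}.$$

The upper bounds follow from Theorem 2.2. They are $o(N)$, so for the lower bounds it suffices to consider a sequence of strategies with regret $o(N)$. Note that $K\to\infty$, $\lambda\to0$ and $\mu/L\to\infty$.

The proof has two parts. We first show that such a strategy cannot respond to a rise in preferences more strongly than LVS($\lambda$) does. We then raise the votes of one candidate by an auxiliary change of measure. This change is too small to let the candidate beat a panel, but it adds more votes than the true rise in preferences does.

Fix $\eta\in(0,1/4)$. Implied constants may depend on $\eta$. Let $\nu$ be the Bernoulli distribution with mean $\theta\in[1/2,1-\eta/2]$, where $\theta$ may vary along the sequence. For each $\omega$ define

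$$s_{i,j}=\mathbb E[V_{i,j}\mid x_{i,j}=1]-\mathbb E[V_{i,j}\mid x_{i,j}=0].$$

**Lemma 3.6.** *Suppose that the regret is $o(N)$. With probability $1-o(1)$ over $\omega$ and an independent uniform candidate $j$,*

$$\max_\ell\mu_\ell\le2\mu\qquad\text{and}\qquad\sum_is_{i,j}\le(1+o(1))\mu.\tag{10}$$

*Proof.* For a distribution $D$ on $\{0,1\}^K$, let $\mu_\ell(D)$ be the mean of $V_\ell$, given $\omega$, when the agents draw their preference vectors independently from $D$. Let $\bar\mu(D)\le\mu$ be the average over $\ell$, and put $f_\ell(D)=\mu_\ell(D)-\bar\mu(D)$. All three are affine in $D$. Let $D_0=\nu^K$, and let $D_0^j$ be $D_0$ conditioned on coordinate $j$ being $1$.

Call $D$ *balanced* if all its coordinates have the same mean. We claim that for each fixed $\delta\in(0,1)$, uniformly over balanced $D$,

$$\mathbb P_\omega\{\max_\ell f_\ell(D)>\delta\mu\}=o(1).\tag{11}$$

Let $p$ be this probability. Put $\gamma=\delta/8$, $D_j=(1-\gamma)D+\gamma D_0^j$ and $a=\bar\mu(D)+2\gamma\mu$. As $\theta\ge1/2$, we have $\mu_j(D_0^j)\le2\mu_j(D_0)$, so the average of $\mu_j(D_j)$ over $j$ is at most $a$. By Markov's inequality, at least a fraction $\delta/6$ of the candidates satisfy

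$$\mu_j(D_j)\le a+\delta\mu/4\le2\mu .$$

On the event in (11), some $\ell$ satisfies, for all $j$,

$$\mu_\ell(D_j)\ge(1-\gamma)(\bar\mu(D)+\delta\mu)\ge a+\delta\mu/2 .$$

Given $\omega$, the variance of each vote count is at most its mean. By Chebyshev's inequality, each of the above candidates $j$ then loses to $\ell$ under $D_j$ with probability $1-O(1/(\delta^2\mu))$. Averaging (2) over $j$ gives

$${\rm Reg}(\mathbf A)\ge(1-o(1))\,\gamma(1-\theta)N\,\frac{\delta p}6-\sqrt{NL/2}.$$

Since both the regret and $\sqrt{NL}$ are $o(N)$, this proves (11).

Now let $j$ be uniform, and write $o_p(\mu)$ for a quantity whose ratio to $\mu$ tends to zero in probability over $(\omega,j)$. Applied to $D_0$, (11) gives the first half of (10). Moreover, the nonnegative numbers $\max_\ell f_\ell(D_0)-f_j(D_0)$ have average $\max_\ell f_\ell(D_0)$ over $j$. By Markov's inequality, $f_j(D_0)=o_p(\mu)$.

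Let $C_j$ be the point mass at the vector whose only zero is in position $j$. The mixture $(D_0^j+(1-\theta)C_j)/(2-\theta)$ is balanced, since each coordinate has mean $1/(2-\theta)$. As $f_j(C_j)\ge-\mu$, (11) yields

$$f_j(D_0^j)\le(1-\theta)\mu+o_p(\mu).$$

Finally, let $g(x)\in[0,\mu]$ be the value of $\bar\mu$ at the point mass at $x$. Then $\bar\mu(D_0^j)-\bar\mu(D_0)={\rm Cov}_{D_0}[g,x_j]/\theta$. By Bessel's inequality, the squares of these $K$ differences sum to at most $\mu^2$. So for a uniform $j$ the difference is $o_p(\mu)$. Altogether,

$$(1-\theta)\sum_is_{i,j}=\mu_j(D_0^j)-\mu_j(D_0)\le(1-\theta)\mu+o_p(\mu).\qquad\square$$

The next lemma determines the best choice of $\theta$.

**Lemma 3.7.** *Let $0\le b<1$, $\theta=(1+b)/2$ and $s,\sigma,\tau\ge0$. Assume that $\tau^2\ge\theta(1-\theta)s$ and, if $b>0$, that $\sigma^2+\tau^2\ge\theta s$. Then*

$$\max_{0\le\alpha\le b}\big(\alpha\sigma+\sqrt{1-\alpha^2}\,\tau\big)\ge\theta\sqrt s .$$

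*Proof.* We may assume $s=1$. Note that $\theta(1-\theta)=(1-b^2)/4$. If $b=0$ or $\sigma\ge\theta$, the choice $\alpha=b$ gives at least $b\theta+(1-b^2)/2=\theta$. Otherwise let $y=\sigma^2/\theta^2\in[0,1]$ and $\alpha=b\sqrt y$. This gives at least $b\theta y+\sqrt{(1-b^2y)(\theta-\theta^2y)}$. That expression is concave in $y$, and it equals $\sqrt\theta\ge\theta$ at $y=0$ and $\theta$ at $y=1$. $\square$

*Proof of Theorem 3.5.* For $R_{\rm ind}$ let $b=\max\{0,\sqrt{\ln(1/\lambda)/L}-\eta\}$, and for $R_{\rm co}$ let $b=0$. Put

$$\theta=\frac{1+b}2,\qquad\varepsilon=(1-2\eta)\,\theta\sqrt{2L/\mu}=o(1).$$

If $b=0$, let $\mathcal N_j$ be the set of all agents. If $b>0$, let

$$\mathcal N_j=\{i:\ q_{i,j}\le\sqrt\lambda\ \text{ or }\ s_{i,j}\le0\}.$$

In the second case the strategy is independent. Then $\mathcal N_j$ and $\mu_j$ do not depend on $\omega$, and (10) gives $|\mathcal N_j|\ge(1-2\sqrt\lambda)N$ for all $j$, far enough along the sequence.

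Obtain $P_j$ from $P$ by raising the mean of $x_{i,j}$ to $\theta+\varepsilon$ for $i\in\mathcal N_j$. Its density is

$$\prod_{i\in\mathcal N_j}\Big(1+\frac{\varepsilon\,(x_{i,j}-\theta)}{\theta(1-\theta)}\Big).\tag{12}$$

We will show that, with probability $1-o(1)$ over $(\omega,S,j)$, the conditional probability of winning given $\omega$ satisfies

$$P_j\{W=j\}\le\eta+o(1).\tag{13}$$

This suffices. Indeed, $\sqrt{NL}=o(\varepsilon N)$ because $\lambda\to0$, so averaging (2) over $j$ gives

$${\rm Reg}(\mathbf A)\ge(1-\eta-o(1))\,\varepsilon N=(1-\eta-o(1))(1-2\eta)(1+b)\sqrt{NL/(2\lambda)}.$$

Letting $\eta\to0$ then proves both lower bounds.

*The auxiliary measures.* Fix a panel $S$ and a seed $\omega$ with $\max_\ell\mu_\ell\le2\mu$. All estimates below are uniform in these choices. For each $j\notin S$, let $F_j$ be the maximum in Lemma 3.7 for $(\sigma_j,\tau_j)$, attained at $\alpha_j$. Let $\xi^2=\max\{\sqrt{\mu L},\mu/L\}$, so that $L=o(\xi^2)$ and $\xi^2=o(\mu)$. Define

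$$u_j=(1-\eta)\sqrt{2L}\,\frac{\alpha_j}{\sigma_j+\xi},\qquad w_j=(1-\eta)\sqrt{2L}\,\frac{\sqrt{1-\alpha_j^2}}{\tau_j+\xi}.$$

Both are $o(1)$. Let $Q_j$ have density

$$\prod_i\big(1+u_j(h_{i,j}-q_{i,j})+w_j(V_{i,j}-h_{i,j})\big)$$

with respect to $P$. The two random terms in each factor are centered and orthogonal. So Lemma 3.1 applies with $\kappa=o(1)$ and $v=u_j^2\sigma_j^2+w_j^2\tau_j^2\le2(1-\eta)^2L$. By (3),

$$Q_j(\mathcal E_j)=o(1)\qquad\text{whenever }(S,j)\text{ is good}.\tag{14}$$

Also, since $y^2/(y+\xi)\ge y-\xi$ for $y\ge0$,

$$\mathbb E_{Q_j}[V_j]-\mu_j=u_j\sigma_j^2+w_j\tau_j^2\ge(1-\eta)\sqrt{2L}\,F_j-o(\sqrt{\mu L}).\tag{15}$$

*The panel under the auxiliary measures.* Let $M=\max_{\ell\in S}V_\ell$, and choose $T$ with $P\{M<T\}\le\eta\le P\{M\le T\}$. We claim that, far enough along the sequence,

$$Q_j\{M\le T\}\ge\eta/2\qquad\text{for all but at most }K/L\text{ candidates }j\notin S.\tag{16}$$

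The law of $(Y_i)_{i\le N}$ under $Q_j$ has density $\Lambda_j=\prod_i(1+u_j(h_{i,j}-q_{i,j}))$ with respect to its law under $P$. If $b=0$, then $\Lambda_j=1$ and (16) is clear. Suppose $b>0$, so that $\lambda\le K^{-\eta^2}$. Put

$$\tilde\Lambda_j=\Lambda_j\,\mathbf 1\{\Lambda_j\le\lambda^{-(1-\eta)}\}.$$

Since $u_j^2\sigma_j^2\le2(1-\eta)^2b^2L\le2(1-\eta)^2\ln(1/\lambda)$, Lemma 3.1 gives $\mathbb E[\tilde\Lambda_j]=1-o(1)$. For all $j,k\notin S$,

$$\mathbb E[\tilde\Lambda_j\tilde\Lambda_k]\le\min\{\lambda^{-(1-\eta)},e^{c_{j,k}}\},\qquad\text{where }c_{j,k}=u_ju_k\sum_i\mathbb E[h_{i,j}h_{i,k}]\ge0 .$$

The vote limit gives $\sum_{k\notin S}h_{i,k}\le m$, and the choice of $\xi$ gives $u_ju_k\le2L^2/\mu$. Hence $\sum_kc_{j,k}\le4L^2m$. So for each $j$, at most $4L^3m$ candidates $k$ have $c_{j,k}>1/L$.

Suppose that more than $K/L$ candidates violate the inequality in (16), and let $Z$ be the average of $\tilde\Lambda_j$ over them. Then $\mathbb E[Z]=1-o(1)$ and

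$$\mathbb E[Z^2]\le e^{1/L}+\frac{4L^3m}{K/L}\,\lambda^{-(1-\eta)}=e^{1/L}+4L^4\lambda^\eta=1+o(1).$$

Thus $\mathbb E|Z-1|=o(1)$, and so $\mathbb E[Z\,\mathbf 1\{M\le T\}]\ge\eta-o(1)$. But the choice of these candidates makes this expectation less than $\eta/2$. The contradiction proves (16).

By Lemma 3.2, Lemma 3.6 and (16), it remains to prove (13) for good pairs that satisfy (10) and $Q_j\{M\le T\}\ge\eta/2$. There are two cases.

*Case 1.* $\tau_j\le(1-\theta)\sqrt\mu$.

The density of $(Y_i,V_{i,j})_{i\le N}$ under $P_j$ is (12) with $\hat x_{i,j}$ in place of $x_{i,j}$. By (5), Lemma 3.1 applies with $\kappa=o(1)$ and

$$v=\frac{\varepsilon^2(\tau_j^2+\mu/L^2)}{\theta^2(1-\theta)^2}\le2(1-2\eta)^2L+o(1).$$

Then (3) gives $P_j\{W=j\}\le P_j(\mathcal E_j)=o(1)$.

*Case 2.* $\tau_j>(1-\theta)\sqrt\mu$.

Let $s_j=\sum_{i\in\mathcal N_j}s_{i,j}$, so that $\mathbb E_{P_j}[V_j]=\mu_j+\varepsilon s_j$. We bound $s_j$ in three ways.

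- Agents outside $\mathcal N_j$ have $s_{i,j}>0$, so (10) gives $s_j\le\mu+o(\mu)$.
- As ${\rm Cov}[V_{i,j},x_{i,j}]=\theta(1-\theta)s_{i,j}$, inequality (6) gives $\theta(1-\theta)s_j\le\tau_j^2+o(\mu)$.
- We always have $\theta s_{i,j}\le q_{i,j}$. If $b>0$, it follows that $\theta s_{i,j}\le q_{i,j}(1-q_{i,j})/(1-\sqrt\lambda)$ for all $i\in\mathcal N_j$. Then (4) gives $\theta s_j\le\sigma_j^2+\tau_j^2+o(\mu)$.

So there is $s\in[0,\mu]$ that satisfies $s_j\le s+o(\mu)$ and the hypotheses of Lemma 3.7. That lemma gives $\theta s\le F_j\sqrt\mu$, and therefore

$$\mathbb E_{P_j}[V_j]-\mu_j\le(1-2\eta)\sqrt{2L}\,F_j+o(\sqrt{\mu L}).$$

In the present case $F_j\ge\tau_j>\eta\sqrt\mu/2$. Comparing with (15), we eventually have

$$\mathbb E_{Q_j}[V_j]-\mathbb E_{P_j}[V_j]\ge\tfrac12\eta^2\sqrt{\mu L}.$$

Let $t_j$ be the midpoint of these two means. Under both measures, $V_j$ is a sum of independent Bernoulli variables and has mean $O(\mu)$. By Chebyshev's inequality,

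$$Q_j\{V_j\le t_j\}=o(1),\qquad P_j\{V_j\ge t_j\}=o(1).$$

If $T\le t_j$, then $Q_j(\mathcal E_j)\ge Q_j\{M\le T,\ V_j>t_j\}\ge\eta/2-o(1)$, contrary to (14). Hence $T>t_j$, and

$$P_j\{W=j\}\le P_j\{M<T\}+P_j\{V_j\ge t_j\}=P_j\{M<T\}+o(1).$$

The density of $(Y_i)_{i\le N}$ under $P_j$ is (12) with $\pi_{i,j}$ in place of $x_{i,j}$. By (5), Lemma 3.1 applies to it with $v=O(\varepsilon^2\mu/L^2)=O(1/L)$. Thus $P_j\{M<T\}\le P\{M<T\}+o(1)\le\eta+o(1)$, which proves (13). $\square$

## 4. CONCLUSIONS

We have determined the order of the minimax regret of plurality voting for every limit $m$ on the number of votes, which resolves the two open problems of [1]. When $m=o(K)$ and regret $o(N)$ is achievable, we have also found the leading constant, with and without shared randomness. In particular, no independent single-vote strategy, uniform or not, improves asymptotically on LVS($1/K$).

The leading constant remains open in two boundary regimes. When $m$ is proportional to $K$, the fluctuations of the random totals in (2) are as large as the regret itself. When $N$ is proportional to $(K/m)\ln K$, the changes of measure used in Section 3.2 are no longer small for each agent, and Lemma 3.6 does not apply.
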